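# Near-Optimal Feature and Subspace Selection for Nonlinear Models with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose a few features that preserve a nonlinear predictor, such as a soft tree ensemble. We assume squared loss, Gaussian features with a known and possibly singular covariance, and a Lipschitz model that we can evaluate and differentiate. Let $\mathrm{OPT}_K$ be the error of the best function of any $K$ features. If the sparse eigenvalues of order $O(K/(\gamma\eta))$ are at least $\gamma$, we find $O(K/(\gamma\eta))$ features with error at most $(1+\eta)\mathrm{OPT}_K+\varepsilon$ in polynomial time. We need no bound on the condition number or on the order of interactions. The method descends a differentiable objective whose stationary points, for suitable tuning parameters, all round to near-optimal subsets. It also selects subspaces of dimension $O(K/\eta)$, with no eigenvalue condition. For independent features, its trade-off between size and error is optimal under the Small Set Expansion Hypothesis, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For an arbitrary covariance, we reduce nonlinear selection to linear group-$\ell_0$ regression at the cost of a logarithmic factor in size.

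## 1 INTRODUCTION

Tree ensembles are widely used because they capture interactions that linear models miss. They also tend to use many features, which makes them costly to deploy and hard to inspect. One would like a model on a few features that is almost as accurate as the best such model.

Ibrahim, Behdin and Mazumder (2024) approach this problem with Skinny Trees. They train soft trees under a group $\ell_0$–$\ell_2$ penalty and move gradually from a dense model to a sparse one. They report large feature compression and prove that the full-batch method converges when the leaf weights stay bounded. Their theorem does not compare the selected subset with the best one.

For linear regression such comparisons are available. A lower bound on the *sparse* eigenvalues of the covariance lets an efficient algorithm compete with the best $K$ features using $O(K)$ features. This condition allows strong correlations and singular covariances. The linear arguments rely on some single feature making noticeable progress, and interactions destroy that property: a model can depend on $K$ features while no $K-1$ of them predict anything.

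We show that for Gaussian features the same condition suffices for every Lipschitz model.

**Contributions.** All positive results are for squared loss and a known Gaussian distribution, given access to the model and its gradient.

- We replace feature indicators by noisy gates, and show that gates can be rounded to a subset with no increase in expected error (Theorem 1).
- We give an objective over the gates with no bad stationary points under a sparse eigenvalue bound $\gamma$. Descent on it yields about $s$ features with error ratio about $s/(s-K/\gamma)$ (Theorem 2). The Lipschitz constant affects only the running time. For subspace selection the result holds with $\gamma=1$.
- With no eigenvalue condition, logarithmically many calls to a *linear* subset solver suffice. This gives a polynomial-time method for Markov designs of any correlation strength (Theorem 3).
- The ratio $s/(s-K)$ is optimal for independent features under the complexity assumptions above. Without Gaussianity, the problem is hard even for identity covariance (Theorem 4).

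## 2 RELATED WORK

**Trees.** Soft trees go back to Jordan and Jacobs (1994), and Hazimeh et al. (2020) developed them for gradient training. ControlBurn (Liu et al., 2021) selects features from a trained forest, while Skinny Trees select them during training. Neither work bounds the gap to the best subset.

**Feature selection.** The closest guarantees fall into three groups.

1. *Linear and convex models.* Greedy selection is analyzed by Das and Kempe (2011) and Elenberg et al. (2018). Axiotis and Sviridenko (2021) match the best $K$-sparse loss, up to any tolerance, with sparsity $O(K)$ times a restricted condition number. Without such conditions the problem is hard (Foster et al., 2015).
2. *Arbitrary functions of independent bits.* Blais et al. (2018) distinguish functions $\epsilon/16$-close to depending on $K$ bits from those $\epsilon$-far from depending on $4K$ bits. Iyer et al. (2021) reach additive error $\epsilon$ with $O(K/\epsilon^2)$ bits. Both rely on the product structure.
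3. *Nonlinear models with continuous inputs.* Ruan et al. (2021) study recovery of relevant variables at stationary points of kernel objectives. Zahm et al. (2020) choose a subspace by minimizing a gradient-based upper bound on the error. For Gaussian inputs, Diakonikolas et al. (2024) obtain additive error $\epsilon$ with a subspace whose dimension is polynomial in $K$, $1/\epsilon$ and a gradient bound.

To our knowledge, none of the earlier work gives a relative-error guarantee for general nonlinear models under sparse eigenvalue conditions.

**Borrowed ideas.** For a linear model and $b=1$, our objective (3) is that of sparse Bayesian learning (Tipping, 2001). Noisy gates with an information penalty appear in Dai et al. (2018). Our rounding rule samples a determinantal point process, whose mean projector is used by Dereziński et al. (2020). Optimizing a modified potential follows non-oblivious local search (Filmus and Ward, 2014). The matrix (4) occurs in Gaussian covariance identities (Houdré et al., 1998), and it is a matrix analogue of the normalized influences used by Iyer et al. (2021). Rescaling and repeated linear solves have been used for robust subspace recovery (Hardt and Moitra, 2013; Bhaskara and Kumar, 2018).

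**Organization.** Sections 3 and 4 set up the problem and the objective. Section 5 gives the algorithm and the main theorem. Section 6 treats arbitrary covariances, and Section 7 gives lower bounds. Proofs are in the Supplement.

## 3 PRELIMINARIES

We make two standing assumptions.

**(A1)** *(Features).* $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, where $\Sigma$ is known and has unit diagonal. We write $x_j=\langle a_j,z\rangle$, where $z\sim\mathcal N(0,I_n)$, $n=\operatorname{rank}\Sigma$, and the $a_j$ are unit vectors.

**(A2)** *(Model).* As a function of $z$, the model $f$ is $G$-Lipschitz. Algorithms may evaluate $f$ and $\nabla f$. Running time counts these evaluations and real arithmetic operations.

Consider an ensemble of $m$ soft trees of depth $d$, with activation $\sigma$, split vectors $w_i$ and leaf values $o_l$. It satisfies (A2) with
$$G=2md\,\|\sigma'\|_\infty\max_l|o_l|\,\max_i(w_i^\top\Sigma w_i)^{1/2}.$$

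For a matrix $0\preceq A\preceq I$, an *$A$-pair* is
$$z=(I-A)^{1/2}\xi_0+A^{1/2}\xi_1,\qquad z'=(I-A)^{1/2}\xi_0+A^{1/2}\xi_2,$$
where the $\xi_i$ are independent standard Gaussian vectors. Put
$$r(A)=\tfrac12\,\mathbb E\,(f(z)-f(z'))^2 .$$
If a noisy linear Gaussian observation leaves $z$ with conditional covariance $A$, then $r(A)$ is the least squared error with which it predicts $f(z)$.

## 4 PROBLEM FORMULATION

We select from a set of unit vectors called *atoms*. In feature selection the atoms are $a_1,\dots,a_p$. In subspace selection they are all unit vectors. For a finite set $S$ of atoms, let $P_S$ project onto its span and let $P_S^\perp=I-P_S$. Define
$$R(S)=\min_{h}\ \mathbb E\,(f(z)-h(P_Sz))^2=r(P_S^\perp),\qquad \mathrm{OPT}_K=\min_{|S|\le K}R(S),\tag{1}$$
where $h$ ranges over all measurable functions and $K\ge1$.

**Noisy gates.** A gate $\theta_j\ge0$ reveals $\langle a_j,z\rangle$ with independent Gaussian noise of variance $1/\theta_j$. We also add a *dense channel*, with parameter $b\ge1$, that reveals $z$ with noise covariance $(b-1)^{-1}I$. It is closed when $b=1$. Set
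$$\Theta=\sum_j\theta_ja_ja_j^\top,\qquad A=(bI+\Theta)^{-1},\qquad \mathrm{df}=\operatorname{tr}(\Theta A).\tag{2}$$
Here $A$ is the conditional covariance of $z$, and $\mathrm{df}$ counts degrees of freedom. In subspace selection $\Theta$ is any positive semidefinite matrix, and its eigendecomposition provides the gates.

**Differentiable formulation.** For a budget $s$ and a weight $\lambda>0$, we minimize
$$F(\Theta,b)=\Phi(A)+\lambda\big[\log\det(I+\Theta/b)+s\log b\big],\qquad \Phi(A)=\int_0^1 r(tA)\,\frac{dt}{t}.\tag{3}$$
The integral makes $\Phi$ sensitive to interactions that the gates do not yet predict. The dense channel keeps $\mathrm{df}\le s$, which is why only sparse eigenvalues matter.

The gradient of $\Phi$ is
$$M(A)=\int_0^1\mathbb E\big[\nabla f(z)\nabla f(z')^\top\big]\,dt,\qquad (z,z')\text{ a }tA\text{-pair}.\tag{4}$$
An unbiased sample of it costs two gradient evaluations. The *gain* of an atom $a$ is
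$$g(a)=\frac{a^\top A\,M(A)\,A\,a}{a^\top Aa}.$$

## 5 OPTIMIZATION APPROACH

### 5.1 Rounding gates to a subset

Let $b=1$, and let $\theta_j=\infty$ stand for an exact observation. Visit the gates one at a time. At gate $j$, let $v_j$ be the variance of $\langle a_j,z\rangle$ given all other gates at their current values. With probability
$$q_j=\frac{\theta_jv_j}{1+\theta_jv_j},$$
set $\theta_j=\infty$ and put $a_j$ in $S$. Otherwise set $\theta_j=0$.

**Theorem 1.** *Suppose (A1) and (A2) hold. For any gates, with $A=(I+\Theta)^{-1}$:*

1. *$\mathbb E\,P_S^\perp=A$, $\ \mathbb E|S|=\mathrm{df}$, and $\operatorname{Var}|S|\le\mathrm{df}$.*
2. *$\mathbb E\,R(S)\le r(A)$.*

The rounding rule does not depend on $f$, so one random subset serves every model.

### 5.2 Dense-to-sparse descent

Algorithm 1 opens a gate while some gain is large. Otherwise it weakens the dense channel and all gates together.

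> **Algorithm 1.** *Input:* $\lambda$, $s$ and $\delta\in(0,1)$. Start from $\Theta=0$, $b=1$, and repeat:
>
> 1. If $\mathrm{df}>s$, increase $b$ until $\mathrm{df}=s$.
> 2. Estimate $M(A)$ to within $\delta\lambda$ in operator norm. Find the atom $a$ with the largest estimated gain $\hat g(a)$.
> 3. If $\hat g(a)>(1+2\delta)\lambda$, add $\delta\,aa^\top/(a^\top Aa)$ to $\Theta$.
> 4. Otherwise, if $b>1+\delta$, divide both $\Theta$ and $b$ by $1+\delta$.
> 5. Otherwise, return the gates $\Theta/b$ with the dense channel closed.

Step 2 is a scan over features or, for subspaces, a leading eigenvector computation.

### 5.3 Analysis of Algorithm 1

We need one further assumption.

**(A3)** *(Atoms).* For some $\gamma\in(0,1]$, one of the following holds.

- (a) The atoms are the features, and every principal submatrix of $\Sigma$ of order at most $2s+K$ has smallest eigenvalue at least $2\gamma$.
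- (b) The atoms are the features, and $\Sigma\succeq\gamma I$.
- (c) The atoms are all unit vectors, and $\gamma=1$.

Case (a) allows the rank of $\Sigma$ to be far below $p$. Case (b) covers equicorrelated features, whose condition number grows with $p$. We call $(\Theta,b)$ *stationary* if no feasible direction has a negative derivative.

**Theorem 2.** *Suppose (A1)–(A3) hold and $s>K/\gamma$. Put $\rho=s/(s-K/\gamma)$. Then:*

1. *If $\lambda s>\rho\,\mathrm{OPT}_K$, every stationary point of $F$ satisfies*
$$b=1,\qquad \mathrm{df}\le s,\qquad r(A)\le \mathrm{OPT}_K+\lambda K/\gamma .$$
2. *If $\mathrm{OPT}_K+(1+3\delta)\lambda K/\gamma\le(1-\delta)\lambda s$, Algorithm 1 stops within $1+4G^2/(\lambda\delta^2)$ iterations. Its output has $\mathrm{df}\le s$ and $r(A)\le\lambda s$.*
3. *For $\eta\in(0,1]$ and $\varepsilon>0$, an algorithm that does not know $\mathrm{OPT}_K$ finds, with probability at least $0.99$, a set $S$ with*
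$$|S|\le s+2\sqrt{s/\eta},\qquad R(S)\le(1+\eta)\,\rho\,\mathrm{OPT}_K+\varepsilon .$$
*Its running time is polynomial in $p$, $G^2/\varepsilon$, $1/\eta$ and $\rho$.*

The proof is in Supplement S3. Its main step is that the gains of any $K$ atoms $T$ sum to at least $\gamma\,(r(A)-R(T))$, whatever interactions $f$ contains.

### 5.4 Skinny ensembles

For soft trees, the predictor on the selected features can itself be a soft tree ensemble.

**Corollary 1.** *Let $f$ be an ensemble of $m$ soft trees of depth $d$, and let $\eta\in(0,1]$. Suppose (A1), (A2) and case (a) or (b) of (A3) hold with $s=5K/(\gamma\eta)$. In time polynomial in the ensemble size, $p$, $G^2/\varepsilon$ and $1/\eta$, we can find at most $15K/(\gamma\eta)$ features and draw a random ensemble $\tilde f$ on them. It has $\lceil4/\eta\rceil m$ soft trees of depth $d$, with intercepts in the splits. With probability at least $0.99$ over the selected features,*
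$$\mathbb E\,(f-\tilde f)^2\le(1+\eta)\,\mathrm{OPT}_K+\varepsilon,$$
*where the expectation is over $x$ and $\tilde f$.*

The result transfers to a response $y$. Let $f^*=\mathbb E[y\mid x]$, let $\mathrm{OPT}^*_K$ be (1) for $f^*$, and let $e=\|f-f^*\|_{L^2}$ be the error of the dense fit. By the triangle inequality, the square root of the expected excess risk of $\tilde f$ is at most
$$e+\sqrt{(1+\eta)\big(\sqrt{\mathrm{OPT}^*_K}+e\big)^2+\varepsilon}.$$

## 6 ARBITRARILY CORRELATED FEATURES

Without (A3) even the linear problem is hard in the worst case, although mixed integer solvers handle large instances (Hazimeh et al., 2023). Given $M\succeq0$ and a set $S$ of features already chosen, consider
$$\min_{|T|\le K}\ \operatorname{tr}\big(M\,P^\perp_{S\cup T}\big).\tag{5}$$
This is group-$\ell_0$ least squares with the linear responses $M^{1/2}z$. A *$(K',c)$-solver* returns at most $K'$ features whose value is at most $c$ times the minimum in (5).

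**Theorem 3.** *Suppose (A1) and (A2) hold. Then:*

1. *For every $S$, the minimum in (5) with $M=M(P_S^\perp)$ is at most $\mathrm{OPT}_K$.*
2. *Let $\eta>0$, $0<\varepsilon<G^2$ and $L=\lceil\eta^{-1}\log(G^2/\varepsilon)\rceil$. With $L$ calls to a $(K',c)$-solver and time polynomial in $p$, $L$, $c$ and $G^2/\varepsilon$, we find with probability at least $0.99$ a set with*
$$|S|\le LK',\qquad R(S)\le \exp(\eta)\,(c\,\mathrm{OPT}_K+\varepsilon).$$
3. *If $x_1,\dots,x_p$ is a Markov chain, there is a polynomial-time $(K,1)$-solver.*

Part 1 turns a lower bound from a linear solver into a certificate for the nonparametric problem. Part 3 covers the autoregressive design in the simulations of Ibrahim et al. (2024), however close its correlation is to one.

## 7 LOWER BOUNDS

For constants $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-approximation* returns, with probability at least $2/3$, at most $\alpha K$ features with $R(S)\le\beta\,\mathrm{OPT}_K+\varepsilon$. It must run in time polynomial in the input size, $G$ and $1/\varepsilon$.

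**Theorem 4.**

1. *Consider Lipschitz models of independent Gaussian features. If $1/\alpha+1/\beta<1$, an $(\alpha,\beta)$-approximation exists. If $1/\alpha+1/\beta>1$, none exists, assuming the Small Set Expansion Hypothesis (Raghavendra and Steurer, 2010) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*
2. *For non-Gaussian features with an explicitly given distribution and identity covariance, no $(\alpha,\beta)$-approximation exists for any constants, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Under the assumptions of Part 1, error ratio $1+\eta$ therefore requires about $(1+1/\eta)K$ features. The hard instances are general Lipschitz models, and we do not claim that they are small tree ensembles.

## 8 CONCLUSION

For Gaussian features, the sparse eigenvalue condition used in linear regression also makes nonlinear feature selection tractable. The method combines noisy gates, an integrated risk and a dense channel that closes during descent. Our results are at the population level and need a dense model and the covariance as input. They do not bound the number of labels needed to fit that model, and they do not analyze the proximal algorithm of Ibrahim et al. (2024).

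# SUPPLEMENTARY MATERIAL

## S1 BACKGROUND: GAUSSIAN CALCULUS

Identify the degree-$k$ Hermite component of $f$ with a symmetric tensor $f_k$ of the same norm. Then $\sum_k k\|f_k\|^2=\mathbb E\|\nabla f\|^2\le G^2$. An $A$-pair has cross-covariance $I-A$, so Mehler's formula gives
$$r(A)=\sum_{k\ge1}\big\langle f_k,\,(I-(I-A)^{\otimes k})f_k\big\rangle.\tag{S1}$$
In an orthonormal basis where $A=\operatorname{diag}(c)$, with Hermite coefficients $\hat f_\nu$, this reads
$$r(A)=\sum_\nu \hat f_\nu^2\Big(1-\prod_i(1-c_i)^{\nu_i}\Big).\tag{S2}$$

The termwise derivative of (S1) converges uniformly on $0\preceq A\preceq I$, so $r$ is continuously differentiable there. Mehler's formula for the partial derivatives of $f$ identifies the gradient as
$$\nabla r(A)=\mathbb E\,[\nabla f(z)\nabla f(z')^\top].$$
This matrix is positive semidefinite because $z$ and $z'$ are i.i.d. given $\xi_0$. Integrating gives $\nabla\Phi(A)=\int_0^1\nabla r(tA)\,dt=M(A)$, as stated in (4).

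**Lemma 1.** *On $0\preceq A\preceq I$:*

1. *$r$ and $\Phi$ are nondecreasing in the semidefinite order and take values in $[0,G^2]$.*
2. *Both are concave on every segment whose endpoints differ by a rank-one matrix.*
3. *$\operatorname{tr}(M(A)A)=r(A)$.*
4. *If $u\ge1$ and $uA\preceq I$, then $r(uA)\le u\,r(A)$ and $\Phi(uA)\le\Phi(A)+(u-1)r(A)$.*

*Proof.* (1) The gradients are positive semidefinite. By (S1), $r(tI)\le tG^2$, which gives both upper bounds.

(2) Parametrize the segment as $A_0-tvv^\top$ with $t\ge0$. Then $(I-A_0+tvv^\top)^{\otimes k}$ is a polynomial in $t$ with positive semidefinite coefficients. Hence each term of (S1) is concave in $t$. Scaling preserves rank-one segments, so $\Phi$ inherits the property.

(3) The left side equals $\int_0^1\frac{d}{dt}r(tA)\,dt$, and $r(0)=0$.

(4) A product of nonnegative, nonincreasing, convex functions is convex. So (S2) shows that $t\mapsto r(tA)$ is concave on $[0,u]$. It vanishes at $0$, which gives the first inequality. The second follows from $\Phi(uA)-\Phi(A)=\int_1^u r(tA)\,dt/t$. ∎

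The next lemma bounds a linear regression error by the nonlinear one.

**Lemma 2.** *Let $0\preceq A\preceq I$ and let $T$ be a set of atoms. Let $\Pi$ project onto $A^{1/2}\operatorname{span}(T)$, and put $A_T=A^{1/2}(I-\Pi)A^{1/2}$. Then*
$$\operatorname{tr}(M(A)A_T)\le R(T).$$

*Proof.* Choose an orthonormal basis that diagonalizes $\Pi$. For fixed $\xi_0$, expand $\xi\mapsto f((I-A)^{1/2}\xi_0+A^{1/2}\xi)$ in Hermite polynomials. Let $w_\nu$ be the squared coefficient of index $\nu$, averaged over $\xi_0$.

If $\xi,\xi'$ form a $C$-pair, the resulting inputs to $f$ form an $A^{1/2}CA^{1/2}$-pair. So for $C=\operatorname{diag}(c)$, (S2) gives
$$r(A^{1/2}CA^{1/2})=\sum_\nu w_\nu\Big(1-\prod_i(1-c_i)^{\nu_i}\Big).$$
Let $|\nu|$ be the total degree and $|\nu|_\perp$ the degree in the coordinates of $I-\Pi$. Differentiate at $C=tI$ in the direction $I-\Pi$, and integrate over $t\in(0,1)$:
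$$\operatorname{tr}(M(A)A_T)=\sum_{\nu\ne0}w_\nu|\nu|_\perp\int_0^1(1-t)^{|\nu|-1}dt=\sum_{\nu\ne0}w_\nu\frac{|\nu|_\perp}{|\nu|}.\tag{S3}$$
This is at most $\sum_{|\nu|_\perp\ge1}w_\nu=r(A_T)$. Finally, $A_T\preceq I$ and $A_T$ annihilates $\operatorname{span}(T)$. Hence $A_T\preceq P_T^\perp$, and $r(A_T)\le R(T)$ by Lemma 1(1). ∎

## S2 PROOF OF THEOREM 1

Consider the step at gate $j$. Let $A^0$ and $A^\infty$ be the conditional covariances of $z$ when $\theta_j$ is replaced by $0$ and by $\infty$. Then $v_j=a_j^\top A^0a_j$. If $v_j=0$, then $q_j=0$ and the covariance does not change. Otherwise, Gaussian conditioning gives
$$A^\infty=A^0-\frac{A^0a_ja_j^\top A^0}{v_j},$$
and the covariance before the step is
$$A^0-\frac{\theta_j\,A^0a_ja_j^\top A^0}{1+\theta_jv_j}=(1-q_j)A^0+q_jA^\infty .$$
So the covariances form a martingale from $A$ to $P_S^\perp$, and each step moves along a rank-one segment.

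**Part 1)** The martingale property gives $\mathbb E P_S^\perp=A$. An atom is selected only when $v_j>0$, so it is outside the span of the atoms selected earlier. Thus $|S|=n-\operatorname{tr}P_S^\perp$, and $\mathbb E|S|=n-\operatorname{tr}A=\mathrm{df}$.

The matrix $A^0-A^\infty$ has rank at most one and lies between $0$ and $I$, so its trace is at most one. The $j$-th increment of the trace therefore has conditional variance at most $q_j$. Summing gives $\operatorname{Var}|S|\le\sum_j\mathbb Eq_j=\mathbb E|S|$.

**Part 2)** By Lemma 1(2) and Jensen's inequality, no step increases the expected value of $r$. ∎

## S3 PROOF OF THEOREM 2

**Overview.** We first show that any $K$ atoms stay well conditioned as long as $\mathrm{df}\le s$. With Lemma 2, this bounds the error by the largest gain. The theorem then follows by varying one gate, varying $b$, and rescaling $(\Theta,b)$.

Throughout, $A$ is given by (2), and $u(a)=A^{1/2}a/\|A^{1/2}a\|$.

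**Lemma 3.** *Suppose case (a) or (b) of (A3) holds, $\mathrm{df}\le s$ and $|T|\le K$. Then the Gram matrix of $\{u(a):a\in T\}$ is at least $\gamma I$.*

*Proof.* Replacing $(\Theta,b)$ by $(\Theta/b,1)$ changes neither $\mathrm{df}$ nor $u(a)$, so assume $b=1$.

Close the gates in $T$. This increases $A$, so it does not increase $\mathrm{df}=n-\operatorname{tr}A$. Let $C$ be the covariance of $x_T$ given the remaining gates. Rounding those gates by Theorem 1 gives a random set $S$, disjoint from $T$, with
$$\mathbb E|S|\le s,\qquad C=\mathbb E\operatorname{Cov}(x_T\mid x_S).$$
The matrix $\operatorname{Cov}(x_T\mid x_S)$ is a Schur complement of the principal submatrix of $\Sigma$ on $S\cup T$. Its smallest eigenvalue is therefore at least that of the submatrix. In case (b) this is at least $\gamma$. In case (a) it is at least $2\gamma$ when $|S|\le2s$, which has probability at least $1/2$. In both cases $C\succeq\gamma I$.

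Now reopen the gates in $T$. The conditional covariance of $x_T$ becomes
$$C'=(C^{-1}+\operatorname{diag}\theta_T)^{-1}\succeq\operatorname{diag}\Big(\frac1{\gamma^{-1}+\theta_j}\Big)\succeq\gamma\operatorname{diag}\Big(\frac1{1+\theta_j}\Big).$$
Gate $j$ alone leaves $x_j$ with variance $1/(1+\theta_j)$, so $C'_{jj}\le1/(1+\theta_j)$. Hence the correlation matrix of $C'$ is at least $\gamma I$. Since $C'_{ij}=a_i^\top Aa_j$, this correlation matrix is the Gram matrix in question. ∎

**Lemma 4.** *Under (A1)–(A3), if $\mathrm{df}\le s$ then*
$$r(A)\le\mathrm{OPT}_K+\frac K\gamma\,\max_a g(a).$$

*Proof.* Let $T$ attain $\mathrm{OPT}_K$. In case (c), replace $T$ by a basis of its span consisting of unit vectors that are orthogonal for the inner product $a^\top Aa'$. In every case the Gram matrix of the $u(a)$, $a\in T$, is then at least $\gamma I$. Hence $\sum_{a\in T}u(a)u(a)^\top\succeq\gamma\Pi$, with $\Pi$ as in Lemma 2.

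Put $\widetilde M=A^{1/2}M(A)A^{1/2}\succeq0$, so that $g(a)=u(a)^\top\widetilde Mu(a)$. By Lemma 1(3) and Lemma 2,
$$\sum_{a\in T}g(a)\ge\gamma\operatorname{tr}(\widetilde M\Pi)=\gamma\big(r(A)-\operatorname{tr}(M(A)A_T)\big)\ge\gamma\,\big(r(A)-\mathrm{OPT}_K\big).\qquad∎$$

*Proof of Theorem 2.* Differentiating (3) gives
$$\frac{d}{dt}F(\Theta+taa^\top,b)\Big|_{t=0}=(a^\top Aa)\,(\lambda-g(a)),\tag{S4}$$
$$b\,\frac{\partial F}{\partial b}=-b\operatorname{tr}(A\,M(A)\,A)+\lambda(s-\mathrm{df}),\tag{S5}$$
$$\frac{d}{dt}F(t\Theta,tb)\Big|_{t=1}=\lambda s-r(A).\tag{S6}$$
The last identity uses Lemma 1(3).

**Part 1)** Increasing $b$ is always feasible, so (S5) is nonnegative at a stationary point. This forces $\mathrm{df}\le s$. Opening a gate is always feasible, so (S4) gives $g(a)\le\lambda$ for all atoms. By Lemma 4 and the hypothesis on $\lambda$,
$$r(A)\le\mathrm{OPT}_K+\lambda K/\gamma<\lambda s .$$
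Thus (S6) is positive. If $b>1$, shrinking $(\Theta,b)$ would be a feasible descent direction. Hence $b=1$.

**Part 2)** We have $F\ge0$, and initially $F=\Phi(I)\le G^2$. We show that every iteration except the last lowers $F$ by at least $\lambda\delta^2/4$.

Step 1 is well defined because $\mathrm{df}$ decreases continuously to zero as $b$ grows. By (S5) it does not increase $F$. In step 2, every estimated gain is within $\delta\lambda$ of the true gain, because $A\preceq I$.

If step 3 is taken, then $g(a)\ge(1+\delta)\lambda$. The log-determinant grows by $\log(1+\delta)$, and $A$ decreases by the rank-one matrix
$$\frac{\delta}{1+\delta}\cdot\frac{Aaa^\top A}{a^\top Aa}.$$
By Lemma 1(2), $\Phi$ lies below its tangent on this segment, so it falls by at least $\delta g(a)/(1+\delta)\ge\delta\lambda$. Hence $F$ falls by at least $\lambda(\delta-\log(1+\delta))\ge\lambda\delta^2/4$.

If step 3 is not taken, all gains are at most $(1+3\delta)\lambda$. Lemma 4 and the hypothesis then give $r(A)\le(1-\delta)\lambda s$. By Lemma 1(4), step 4 changes $F$ by at most
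$$\delta(1-\delta)\lambda s-\lambda s\log(1+\delta)\le-\lambda s\delta^2/2,$$
and $s>1$. This proves the iteration bound.

In step 5 the output has the same $\mathrm{df}\le s$, and its covariance is $bA$. By Lemma 1(4), $r(bA)\le(1+\delta)(1-\delta)\lambda s\le\lambda s$.

**Part 3)** We may assume $s\le p$ and $\varepsilon\le G^2$, since otherwise the set of all features or the empty set suffices. We first find gates with $b=1$ and
$$\mathrm{df}\le s,\qquad r(A)\le\rho\,\mathrm{OPT}_K+\varepsilon.\tag{S7}$$

Take $\delta=\varepsilon/(32\rho G^2)$. Run Algorithm 1 for every $\lambda$ such that $\lambda s$ is a positive multiple of $\varepsilon/4$ not exceeding $2G^2$. Abandon any run that exceeds the iteration bound of Part 2. The candidates are $\Theta=0$ and the outputs of the finished runs. All of them have $\mathrm{df}\le s$.

We claim that some candidate has $r(A)\le\rho\,\mathrm{OPT}_K+\varepsilon/2$. If $\rho\,\mathrm{OPT}_K\ge G^2$, then $\Theta=0$ does. Otherwise, note that
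$$(1-\delta)s-(1+3\delta)\frac K\gamma\ge\frac s\rho-4\delta s=\frac s\rho\Big(1-\frac{\varepsilon}{8G^2}\Big).$$
So the hypothesis of Part 2 holds whenever $\lambda s\ge\rho\,\mathrm{OPT}_K+\varepsilon/4$. The first such grid point proves the claim. Estimating $r$ for each candidate to within $\varepsilon/4$ and keeping the best gives (S7).

Now round these gates. By Theorem 1 and the Markov and Chebyshev inequalities,
$$\Pr[R(S)>(1+\eta)r(A)]\le\frac1{1+\eta}\le1-\frac\eta2,\qquad \Pr\big[|S|>s+2\sqrt{s/\eta}\big]\le\frac\eta4 .$$
So each draw satisfies both bounds with probability at least $\eta/4$. Make $O(1/\eta)$ draws and discard those that are too large. Estimate $R$ for the rest to within $\varepsilon/2$, and keep the best. It has $R(S)\le(1+\eta)\rho\,\mathrm{OPT}_K+3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the stated bound.

Every estimate above is a sample mean. Samples of (4) have Frobenius norm at most $G^2$, and samples of $r$ are at most $G^2\|z-z'\|^2/2$. By Chebyshev's inequality and a union bound, polynomially many fresh samples make all estimates accurate with probability at least $0.999$. ∎

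*Proof of Corollary 1.* Here $\rho=1/(1-\eta/5)\le1+\eta/4$. Apply Part 3 with $\eta/4$ and $\varepsilon/2$. Since $1/\eta\le s/5$, we get $|S|\le s+4\sqrt{s/\eta}\le3s$.

Let $q=\lceil4/\eta\rceil$, draw independent copies $z_1,\dots,z_q$ of $z$, and put
$$\tilde f(z)=\frac1q\sum_{i=1}^q f(P_Sz+P_S^\perp z_i).$$
The vector $P_Sz$ is a linear function of $x_S$. So each term is the original ensemble with its splits replaced by affine functions of $x_S$. Given $x_S$, the terms and $f(z)$ are i.i.d., so $\mathbb E(f-\tilde f)^2=(1+1/q)R(S)$. The result follows from $(1+\eta/4)^3\le1+\eta$. ∎

## S4 PROOF OF THEOREM 3

**Part 1)** Apply Lemma 2 with $A=P_S^\perp$ and an optimal set $T$. Then $A_T=P^\perp_{S\cup T}$.

**Part 2)** Start from $S_0=\emptyset$. In round $t=0,\dots,L-1$, estimate $M_t=M(P_{S_t}^\perp)$ by a positive semidefinite matrix with trace-norm error at most $\varepsilon/(1+c)$. A sample mean projected onto the semidefinite cone achieves this with polynomially many samples. Call the solver on the estimate, and add its output to $S_t$ to get $S_{t+1}$. By Part 1,
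$$\ell_t:=\operatorname{tr}(M_tP^\perp_{S_{t+1}})\le c\,\mathrm{OPT}_K+\varepsilon .$$

Choose one orthonormal basis adapted to the nested spans of $S_0,\dots,S_L$, and expand $f$ in Hermite polynomials in that basis. Let $n_t(\nu)$ be the degree of the index $\nu$ in the coordinates orthogonal to $\operatorname{span}(S_t)$. By (S2) and (S3), with the convention $0/0=0$,
$$\ell_t=\sum_\nu\hat f_\nu^2\,\frac{n_{t+1}(\nu)}{n_t(\nu)},\qquad R(S_L)=\sum_{n_L(\nu)\ge1}\hat f_\nu^2,\qquad \sum_\nu\hat f_\nu^2\,n_0(\nu)\le G^2 .$$
If $n_L\ge1$, then $n_0\prod_{t<L}(n_{t+1}/n_t)=n_L\ge1$. Hölder's inequality therefore gives
$$R(S_L)\le\sum_\nu\hat f_\nu^2\Big(n_0\prod_{t<L}\frac{n_{t+1}}{n_t}\Big)^{\frac1{L+1}}\le\Big(G^2\prod_{t<L}\ell_t\Big)^{\frac1{L+1}}\le\Big(\frac{G^2}{\varepsilon}\Big)^{\frac1{L+1}}(c\,\mathrm{OPT}_K+\varepsilon).$$
By the choice of $L$, the factor $(G^2/\varepsilon)^{1/(L+1)}$ is at most $\exp(\eta)$.

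**Part 3)** We use dynamic programming, as Das and Kempe (2008) do for a single response. Add sentinels $0$ and $p+1$ to the selected indices, and let $i<j$ be consecutive ones. By the Markov property, the residuals of $a_{i+1},\dots,a_{j-1}$ depend only on $(i,j)$, and they are orthogonal to the residuals in all other gaps. Together the residuals span the range of $P^\perp_{S\cup T}$.

The objective in (5) is thus a sum of computable costs, one for each gap $(i,j)$. Minimizing it is a shortest path problem from $0$ to $p+1$, where the path must visit $S$ and may visit at most $K$ other indices. ∎

## S5 PROOF OF THEOREM 4

**Part 1)** Suppose $1/\alpha+1/\beta<1$. Choose $1<\alpha'<\alpha$ and $\eta\in(0,1]$ with $(1+\eta)\alpha'/(\alpha'-1)\le\beta$. Apply Theorem 2(3) with $\gamma=1$ and $s=\alpha'K$. The size bound is at most $\alpha K$ once $K$ exceeds a constant. For smaller $K$, estimate the error of every $K$-subset.

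Now suppose $1/\alpha+1/\beta>1$. We use the following result of Manurangsi (2018). Under the Small Set Expansion Hypothesis, for every $\delta>0$ it is NP-hard to distinguish two cases for a bipartite graph with $N$ vertices on each side:

- *Yes:* it contains a biclique with $(1/2-\delta)N$ vertices on each side.
- *No:* it contains no biclique with $\delta N$ vertices on each side.

Fix a dyadic rational $\mu$, with denominator $2^t$, such that $1-1/\beta<\mu<1/\alpha$. Take $\delta$ small enough that
$$\alpha(\mu+t\delta)<1-t\delta,\qquad\beta(1-\mu+t\delta)+2\delta<1-t\delta.\tag{S8}$$
We may assume $N\ge1/\delta$.

*Construction.* For a right vertex $v$, let $e_v$ be its set of non-neighbors on the left. The features are indexed by the $p=N^t$ tuples of $t$ left vertices. Each tuple of $t$ right vertices defines a *box* $e_{v_1}\times\dots\times e_{v_t}$ of features. Let $w_B$ be the fraction of right tuples whose box is $B$. With $h(x)=\max(-1,\min(1,p^2x))$, put
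$$f(x)=\sum_B\sqrt{w_B}\prod_{j\in B}h(x_j).$$
This model has polynomial size and a polynomial Lipschitz constant.

Let $U(S)=\sum_{B\not\subseteq S}w_B$. Since $h$ is odd, the products are orthogonal, and each has conditional mean zero given $x_S$ unless $B\subseteq S$. Also $\mathbb Eh(x_j)^2\ge1-p^{-2}$. Hence
$$U(S)-\delta\le R(S)\le U(S).$$

*Yes case.* Take a biclique with $\lceil(1/2-\delta)N\rceil$ vertices per side. Give bit $1$ to the left vertices outside it and to the right vertices inside it, and bit $0$ to all others. If $v$ has bit $1$, so does every vertex of $e_v$.

Call a tuple *high* if its bits, read as a binary number, are at least $(1-\mu)2^t$. On each side, the fraction of high tuples is within $t\delta$ of $\mu$. The box of a high right tuple contains only high left tuples. Selecting the high left tuples shows that $\mathrm{OPT}_K\le1-\mu+t\delta$ for $K=\lfloor(\mu+t\delta)p\rfloor$. By (S8), an $(\alpha,\beta)$-approximation run with $\varepsilon=\delta$ returns a set with
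$$|S|<(1-t\delta)p,\qquad U(S)<1-t\delta.\tag{S9}$$

*No case.* We claim that a set of left $t$-tuples of density at least $t\delta$ is missed by at most a $t\delta$ fraction of the boxes. For $t=1$ this is the hypothesis. For $t>1$, at least a $\delta$ fraction of first coordinates have a section of density at least $(t-1)\delta$. The set $e_{v_1}$ contains such a coordinate except with probability $\delta$. By induction, the remaining factors meet its section except with probability $(t-1)\delta$. This proves the claim.

Applying the claim to the complement of $S$ shows that no set satisfies (S9). Since (S9) can be checked in polynomial time, the approximation distinguishes the two cases.

**Part 2)** Consider the following problem: given $c_1,\dots,c_p\in\mathbb F_2^n$ and a nonzero vector $c$ in their span, find the fewest $c_j$ that sum to $c$. This is the nearest codeword problem in syndrome form, and it is NP-hard to approximate within any constant (Arora et al., 1997). Removing zero and repeated vectors does not change the optimum.

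Let $u$ be uniform in $\mathbb F_2^n$ and put $x_j=(-1)^{\langle c_j,u\rangle}$. These features have mean zero and identity covariance. The function $f=(-1)^{\langle c,u\rangle}$ is a product of features, which Gaussian elimination finds. By orthogonality of characters, $R(S)=0$ if $c$ lies in the span of $\{c_j:j\in S\}$, and $R(S)=1$ otherwise. Running an $(\alpha,\beta)$-approximation with $\varepsilon=1/2$ for every $K$ would therefore approximate the nearest codeword problem within a factor $\alpha$. ∎
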